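\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{enumitem}

\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\Inv}{Inv}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\clI}{\mathsf{I}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\gen}[1]{\langle{#1}\rangle}
\newcommand{\vect}[1]{\mathbf{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Galois theory for analogical classifiers in bounded arity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
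Couceiro and Lehtonen characterized the Galois closed classes of analogical classifiers by a local closure condition that involves functions of all arities and refers back to the analogies. We show that, for $k\geq 2$ labels and an arbitrary set of attribute values, both sides of their Galois connection are determined in arity $50k^5 2^k$. In particular, a function belongs to a closed class if and only if so do all functions of this arity obtained from it by substituting variables and constants. For large $k$ this criterion fails below arity $2^k/(16k)$, so its optimal arity is $2^{k+O(\log k)}$.

When the analogies range over all models of Anti\'c's postulates, or of Lepage's, we also describe the closed classes over arbitrary sets by an interpolation condition that does not quantify over analogies. Under Lepage's postulates the optimal arity lies between $k$ and $2k$.
\end{abstract}

\maketitle

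\section{Introduction and motivation}

Analogy based classification predicts the label of an object from the labels of three others. If $\vect a,\vect b,\vect c,\vect d$ satisfy the proportion ``$\vect a$ is to $\vect b$ as $\vect c$ is to $\vect d$'' in every attribute, then the label of $\vect d$ is sought among the solutions of $f(\vect a):f(\vect b)::f(\vect c):x$. A labelling $f$ is \emph{analogy-preserving} if $f(\vect d)$ is a solution whenever there is one. Which functions have this property depends on two formal models of analogy, one for the attribute values and one for the labels.

For the minimal Boolean model, Couceiro, Hug, Prade and Richard \cite{CHPR} showed that these are the affine functions. A stricter notion of preservation was treated for the minimal model on finite sets in \cite{CLMPR}, and Cunha {\it et al.} \cite{CLCB} described the continuous functions that preserve analogies given by power means. The general theory is due to Couceiro and Lehtonen \cite{CL}. They encoded a pair of analogies as a relational constraint, and proved that the classes definable by such constraints are the \emph{analogically locally closed} minions, with a refinement for classes that are stable under two given clones.

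Their closure condition has to be checked for functions of every arity, and it quantifies over the analogical constraints themselves. In the Boolean case, however, the classes are computed in \cite{CL} by inspecting functions of very few variables, obtained by substituting variables and constants. This raises two questions. Does such a reduction exist for all analogies? Can the closed classes be described without quantifying over analogies?

We answer the first question for every finite set of labels. With $k\geq2$ labels, the Galois connection of \cite{CL} is determined in arity $50k^52^k$, whatever the set of attribute values and the two clones (Theorem~\ref{thm:main}). Thus a function that is not analogy-preserving always reveals this on four objects that agree outside a set of at most $50k^52^k$ attributes. This bound is optimal up to a factor polynomial in $k$, already for the analogies used in \cite{CL} (Theorem~\ref{thm:lower}). We answer the second question, over arbitrary sets, for the analogies defined by the postulates of Anti\'c or of Lepage (Theorem~\ref{thm:explicit}).

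The functions that arise here are related to two notions from universal algebra. Lepage's postulates lead to the term condition, whose clones were studied by Berman and McKenzie \cite{BM}. General analogies only yield the weak term condition (see \cite{KK}). To handle the latter we combine a rank argument from graph theory \cite{Alon,LNP}, the sunflower lemma \cite{ER}, and Korec's theorem on coset partitions \cite{Korec}.

\section{Galois theories for functions}\label{sec:functions}

We follow the notation of \cite{CL}. Let $A$ and $B$ be nonempty sets, and let $\cF_{AB}$ be the set of all functions $A^n\to B$, $n\geq1$. The elements of $B$ are called \emph{labels}. We write $\cC^{(n)}$ for the $n$-ary part of $\cC\subseteq\cF_{AB}$, and $[n]:=\{1,\dots,n\}$.

Let $D$ be a $4\times n$ matrix over $A$. We write $D\prec R$ if all its columns belong to $R\subseteq A^4$. Applying an $n$-ary function $f$ to the rows of $D$ gives a tuple $fD\in B^4$. Put $fR:=\{fD\mid D\prec R\}$ and $\cC R:=\bigcup_{f\in\cC}fR$. A \emph{constraint} is a pair $(R,T)$ with $R\subseteq A^4$ and $T\subseteq B^4$. The function $f$ \emph{preserves} it if $fR\subseteq T$, and \emph{violates} it otherwise. As usual, $\Pol\cQ$ is the class of functions that preserve all constraints in $\cQ$, and $\Inv\cC$ is the set of constraints preserved by all functions in $\cC$. Given clones $C_1$ on $A$ and $C_2$ on $B$, we call $(R,T)$ a \emph{$(C_1,C_2)$-constraint} if $R$ is invariant under $C_1$ and $T$ under $C_2$.

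Fix a set $\cQ$ of constraints. A class is \emph{definable in $\cQ$} if it equals $\Pol\cQ_0$ for some $\cQ_0\subseteq\cQ$. The least such class containing $\cC$ is $\Pol(\cQ\cap\Inv\cC)$. Dually, $\cQ_0\subseteq\cQ$ is \emph{defined by} $\cC$ if $\cQ_0=\cQ\cap\Inv\cC$.

An $h$-ary \emph{$\clI$-minor} of $f\colon A^n\to B$ is a function $f(g_1,\dots,g_n)$, where each $g_i\colon A^h\to A$ is a projection or a constant. If $R$ contains all constant tuples, then $\Pol(R,T)$ is closed under taking $\clI$-minors.

\begin{definition}
A class $\cC\subseteq\cF_{AB}$ is \emph{$h$-determined} if, for every $f\in\cF_{AB}$, we have $f\in\cC$ exactly when all $h$-ary $\clI$-minors of $f$ belong to $\cC$. It is \emph{$\cQ$-closed in arity $h$} if it contains every $h$-ary member of $\Pol(\cQ\cap\Inv\cC^{(h)})$.
\end{definition}

An $h$-determined class can be recovered from its $h$-ary part, and intersections of $h$-determined classes are $h$-determined.

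\section{Formal models of analogy}\label{sec:models}

The \emph{minimal model} on $A$ is
\[
M_A:=\{(a,a,b,b)\mid a,b\in A\}\cup\{(a,b,a,b)\mid a,b\in A\}.
\]

\begin{definition}
A relation $R\subseteq A^4$ is a \emph{weak analogy} if $M_A\subseteq R$ and $(a,a,a,d)\in R$ implies $d=a$.
\end{definition}

Our general upper bound uses nothing else about analogies. The five Boolean relations studied in \cite{CL} are weak analogies, and so are the members of the three families that follow.

The first family is the one used in the Galois theory of \cite{CL}, and it goes back to Anti\'c \cite{Antic}. Consider an algebra with universe $A$. A pair $(s,t)$ of terms \emph{justifies} $(a,b)$ if some assignment gives $s$ the value $a$ and $t$ the value $b$. Let $J(a,b,c,d)$ be the set of pairs of terms that justify both $(a,b)$ and $(c,d)$. Call $(a,b,c,d)$ \emph{maximal} if there is no $d'$ with $J(a,b,c,d)\subsetneq J(a,b,c,d')$. The \emph{analogy of the algebra} consists of those $(a,b,c,d)$ for which
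\[
(a,b,c,d),\quad(b,a,d,c),\quad(c,d,a,b),\quad(d,c,b,a)
\]
are all maximal. We call such relations \emph{algebraic analogies}. The following observations are essentially known (cf.\ \cite{Antic}).

\begin{fact}\label{fact:alg}
Every algebraic analogy is a weak analogy, and $M_A$ is an algebraic analogy.
\end{fact}

\begin{proof}
We always have $J(a,b,a,d)\subseteq J(a,b,a,b)$, and for a variable $x$ we have $(x,x)\in J(a,a,c,d)$ exactly when $c=d$. This gives the first claim.

For the second, take the algebra whose operations are all the constants, and let $(a,b,c,d)\notin M_A$. Passing to $(b,a,d,c)$ if necessary, assume $b\neq d$. If $(s,t)\in J(a,b,c,d)$, then $t$ is a variable and $s\neq t$, so $(s,t)\in J(a,b,c,b)$. The latter set also contains $(x,b)$, so $(a,b,c,d)$ is not maximal.
\end{proof}

The other two families are axiomatic. Each is given by a group $\Gamma$ of permutations of the four entries and a set of \emph{forbidden} tuples.
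\begin{itemize}
\item For \emph{Anti\'c's postulates} \cite{Antic}, $\Gamma$ is generated by the permutations that send $(a,b,c,d)$ to $(c,d,a,b)$ and to $(b,a,d,c)$. The forbidden tuples are the $\Gamma$-images of the tuples $(a,a,a,d)$ with $d\neq a$.
\item For \emph{Lepage's postulates} \cite{Lepage}, taken together with reflexivity, $\Gamma$ is generated by the permutations that send $(a,b,c,d)$ to $(c,d,a,b)$ and to $(a,c,b,d)$. The forbidden tuples are the $\Gamma$-images of the tuples $(a,a,c,d)$ with $d\neq c$.
\end{itemize}
In both cases, a \emph{model} on $A$ is a $\Gamma$-invariant relation that contains $M_A$ and no forbidden tuple.

\section{Galois theory in bounded arity}\label{sec:main}

For a weak analogy $S$ on $B$, let $S'$ be the union of $S$ and the set of all $(a,b,c,d)\in B^4$ for which no $x$ satisfies $(a,b,c,x)\in S$. An \emph{analogical constraint} is a pair $(R,S')$, where $R$ and $S$ are weak analogies on $A$ and $B$. As observed in \cite{CL}, the class of analogy-preserving functions relative to $(R,S)$ is
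\[
\AP(R,S)=\Pol(R,S').
\]
The Galois connection of \cite{CL} is obtained by letting $\cQ$ consist of the $(C_1,C_2)$-constraints $(R,S')$ with $R$ and $S$ algebraic.

Throughout this section,
\[
|B|=k\geq2,\qquad r:=2^{k-1},\qquad N_k:=50k^52^k.
\]
We use two published results. A \emph{sunflower} is a family of sets any two of which have the same intersection $K$, and its \emph{petals} are its members with $K$ removed.

\begin{theorem}[Erd\H{o}s and Rado \cite{ER}]\label{thm:ER}
Every family of more than $s!\,(t-1)^s$ sets of size $s$ contains a sunflower with $t$ members.
\end{theorem}

\begin{theorem}[{Korec \cite{Korec}; see also \cite[Theorem~1.1(ii) and (1.6)]{Sun}}]\label{thm:Korec}
If an abelian group $G$ is partitioned into cosets $a_1+H_1,\dots,a_q+H_q$, then $H_1\cap\dots\cap H_q$ has index at most $2^{q-1}$ in $G$.
\end{theorem}

Call $f\colon A^n\to B$ \emph{rectangular} if, for all $X\subseteq[n]$, $u,u'\in A^X$, $w,w'\in A^{[n]\setminus X}$ and $\ell\in B$,
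\begin{equation}\label{eq:rect}
f(u,w)=f(u',w)=f(u,w')=\ell\quad\Longrightarrow\quad f(u',w')=\ell.
\end{equation}
The four points in \eqref{eq:rect} are the rows of a matrix $D\prec M_A$, so every analogy-preserving function is rectangular. Say that $u$ and $u'$ are \emph{$\ell$-exchangeable} if $f(u,w)=\ell\Leftrightarrow f(u',w)=\ell$ for all $w$. For rectangular $f$, this holds as soon as $f(u,w)=f(u',w)=\ell$ for a single $w$.

We begin with four lemmas. The first is a standard rank argument (cf.\ \cite{Alon,LNP}).

\begin{lemma}\label{lem:rank}
Consider $m$ bipartite graphs with the same sides $\{\lambda_1,\dots,\lambda_q\}$ and $\{\mu_1,\dots,\mu_q\}$. Suppose that $\lambda_i\mu_j$ is an edge of some graph whenever $i<j$, and that no graph contains a path from any $\lambda_i$ to $\mu_i$. Then $q\leq2^m$.
\end{lemma}

\begin{proof}
Number the components of the $c$-th graph, and let $\alpha_c(i)$ and $\beta_c(j)$ be the numbers of the components of $\lambda_i$ and $\mu_j$. The $q\times q$ matrix with entries $\prod_{c=1}^m(\alpha_c(i)-\beta_c(j))$ is triangular with nonzero diagonal. Expanding the product expresses it as a sum of $2^m$ matrices of rank at most one.
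\end{proof}

Part (ii) of the next lemma is a combinatorial analogue of the theorem of Crittenden and Vanden Eynden \cite{CVE} on covering intervals by arithmetic progressions.

\begin{lemma}\label{lem:return}
Let $f\colon A^n\to B$ be rectangular.
\begin{enumerate}[label={\upshape(\roman*)}]
\item For fixed $X\subseteq[n]$ and $\ell\in B$, there are at most $r$ distinct nonempty sets of the form $\{w\mid f(u,w)=\ell\}$ with $u\in A^X$.
\item Let $x\in A^n$, let $X_1,\dots,X_r\subseteq[n]$ be pairwise disjoint, and let $u_i\in A^{X_i}$. There is a nonempty $I\subseteq[r]$ such that overwriting $x$ with all $u_i$, $i\in I$, leaves the value of $f$ unchanged.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:rect}, two such sets are equal or disjoint. Given $q$ distinct nonempty ones, we can thus choose $u_i$ and $w_j$ for $i,j\in[q]$ so that $f(u_i,w_j)=\ell$ exactly when $i=j$. For each label $c\neq\ell$, join $\lambda_i$ to $\mu_j$ if $f(u_i,w_j)=c$. By \eqref{eq:rect}, the components of this graph are complete bipartite, so no $\lambda_i$ is connected to $\mu_i$. Lemma~\ref{lem:rank} gives $q\leq r$.

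(ii) For $0\leq i\leq j\leq r$, let $x_{ij}$ be $x$ overwritten with $u_{i+1},\dots,u_j$, so that $x_{ii}=x$. Suppose that $f(x_{ij})\neq f(x)$ whenever $i<j$. For each label $c\neq f(x)$, join $\lambda_i$ to $\mu_j$ if $i<j$ and $f(x_{ij})=c$.

If $\max(i,i')\leq p\leq\min(j,j')$, then \eqref{eq:rect} applies to $x_{ij},x_{i'j},x_{ij'},x_{i'j'}$ with $X=X_1\cup\dots\cup X_p$. So if three of these points have label $c$, then so does the fourth.

Suppose that the graph of $c$ connects some $\lambda_i$ to $\mu_i$, and take a shortest path
\[
\lambda_{i_1},\mu_{j_1},\lambda_{i_2},\mu_{j_2},\dots,\lambda_{i_q},\mu_{j_q},\qquad i_1=j_q=i.
\]
Clearly $q\neq1$. If $q=2$, the preceding observation gives $f(x_{ii})=c$, which is false. Let $q\geq3$. If $j_1\leq j_2$, then $i_1,i_2<j_1\leq j_2$, and $\lambda_{i_1}\mu_{j_2}$ is an edge. If $j_2<j_1$, then $i_2,i_3<j_2<j_1$, and $\lambda_{i_3}\mu_{j_1}$ is an edge. Either edge shortens the path. Hence there is no such path, and Lemma~\ref{lem:rank} yields $r+1\leq2^{k-1}$, a contradiction.
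\end{proof}

Put $\Omega:=\{0,1,2,3\}$. Its elements will index the rows of a matrix.

\begin{lemma}\label{lem:sym}
Let $s:=4k^2$, $t\geq3$ and $n\geq2skr+2s^2t$, and let $f\colon\Omega^n\to B$ be rectangular. There are pairwise disjoint nonempty sets $X_1,\dots,X_t\subseteq[n]$ with the following property: if a point is constant on $X_i$ and constant on $X_j$, then interchanging these two constants does not change its label.
\end{lemma}

\begin{proof}
For each $\ell$ in the range of $f$, fix a point $o^\ell$ with label $\ell$. Consider families of assignments to pairwise disjoint nonempty sets of at most $2s$ coordinates each, such that overwriting $o^\ell$ with any nonempty subfamily changes the label. By Lemma~\ref{lem:return}(ii), such a family has fewer than $r$ members. Choose a maximal one for each $\ell$, and let $U$ be the set of all coordinates used. Then $|U|\leq2skr$, and maximality gives:
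\begin{itemize}
\item[$(*)$] If $Z\subseteq[n]\setminus U$ and $|Z|\leq2s$, then every assignment to $Z$ extends to a point with label $\ell$ that agrees with $o^\ell$ outside $Z\cup U$.
\end{itemize}

For an $s$-element set $Z\subseteq[n]\setminus U$ and $\omega\in\Omega$, let $W_{\ell,\omega}(Z)$ be the set of those $w\in\Omega^U$ for which the point equal to $\omega$ on $Z$, to $w$ on $U$, and to $o^\ell$ elsewhere has label $\ell$. This set is nonempty by $(*)$. By Lemma~\ref{lem:return}(i) with $X=[n]\setminus U$, it takes at most $r$ values as $Z$ varies. Colour $Z$ by the family of all $W_{\ell,\omega}(Z)$. There are at most $r^{4k}\leq2^s$ colours, and there are at least $\binom{2s^2t}{s}\geq(2st)^s$ sets $Z$. So some colour is taken by at least $(st)^s>s!\,(t-1)^s$ sets. By Theorem~\ref{thm:ER}, some $t$ of them form a sunflower. Let $X_1,\dots,X_t$ be its petals, which are pairwise disjoint and nonempty.

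Fix $\ell$, and write $o$ for the restriction of $o^\ell$ to a petal. For distinct petals $X$ and $Y$, the equality of colours provides two points with label $\ell$ that agree outside $X\cup Y$ and read $(\omega,o)$ and $(o,\omega)$ on $(X,Y)$. These two assignments are therefore $\ell$-exchangeable.

Now take a third petal $V$ and $\omega,\omega'\in\Omega$. By $(*)$, some point with label $\ell$ reads $(\omega,\omega',o)$ on $(X,Y,V)$. The three exchanges
\[
(\omega,\omega',o)\to(o,\omega',\omega)\to(\omega',o,\omega)\to(\omega',\omega,o)
\]
keep its label. Hence $(\omega,\omega')$ and $(\omega',\omega)$ are $\ell$-exchangeable assignments to $(X,Y)$. Since this holds for every $\ell$ in the range of $f$, the lemma follows.
\end{proof}

Lemma~\ref{lem:return}(ii) allows us to modify one point without changing its label. We need to modify three points on a common set of coordinates. The next lemma shows that, in the symmetric case, $r$ coordinates still suffice.

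\begin{lemma}\label{lem:period}
Let $t:=3kr$, and let $g\colon\Omega^{t+1}\to B$ be rectangular and symmetric in its first $t$ arguments. There is a $p\in[r]$ such that
\[
g(\underbrace{0,\dots,0}_{p},\omega,\dots,\omega)=g(\omega,\dots,\omega)\qquad\text{for all }\omega\in\Omega.
\]
\end{lemma}

\begin{proof}
Let $\Delta$ be the set of nonnegative vectors in $\IZ^3$ with coordinate sum at most $t$, and let $\vect e_1,\vect e_2,\vect e_3$ be the unit vectors. For $x\in\Delta$ and $z\in[3]$, let $G_z(x)$ be the value of $g$ when the last argument is $z$ and exactly $x_\omega$ of the first $t$ arguments equal $\omega$, for each $\omega\in[3]$. We have the following translation rule.
\begin{itemize}
\item[(T)] If $G_z(x)=G_z(x+v)=\ell$, then $G_{z'}(y)=\ell\Leftrightarrow G_{z'}(y+v)=\ell$ for all $z'\in[3]$ and all $y$ with $y,y+v\in\Delta$.
\end{itemize}
Indeed, put $v_0:=-v_1-v_2-v_3$. Fix words $u$ and $u'$ in which each $\omega\in\Omega$ occurs $\max(-v_\omega,0)$ and $\max(v_\omega,0)$ times, respectively. They have the same length. Whenever $y,y+v\in\Delta$, these vectors count the letters of $uw$ and $u'w$ for some word $w$. The hypothesis of (T) makes $u$ and $u'$ $\ell$-exchangeable, which gives the conclusion.

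\emph{Step 1: periodic extension.} Let $\Pi:=\{0,\dots,kr\}^3\subseteq\Delta$, and let $B_0$ be the set of labels $G_z(x)$ with $x\in\Pi$ and $z\in[3]$. Let $\ell=G_z(x)$ be such a label, and let $\omega\in[3]$. A word counted by $x$ has at least $kr\geq2r$ letters in $\{0,\omega\}$, so one of these two letters occurs at least $r$ times. Apply Lemma~\ref{lem:return}(ii) to the changes of $r$ of its occurrences into the other letter. We obtain $m_{\ell,\omega}\in[r]$ such that $G_z(x\pm m_{\ell,\omega}\vect e_\omega)=\ell$ for one choice of sign. By (T), for every $z\in[3]$ the set $\{x\in\Pi\mid G_z(x)=\ell\}$ equals $\Pi\cap E_{\ell,z}$ for a unique set $E_{\ell,z}\subseteq\IZ^3$ with periods $m_{\ell,\omega}\vect e_\omega$, $\omega\in[3]$.

\emph{Step 2: cosets.} Let $x,x+v\in E_{\ell,z}$ and $y\in E_{\ell,z'}$. We claim that $y+v\in E_{\ell,z'}$. Reducing $x$, $y$ and $v$ modulo the periods, we may assume that they lie in $\{0,\dots,r-1\}^3$. Then all four points lie in $\Pi$, and (T) proves the claim. Hence the nonempty sets among $E_{\ell,1},E_{\ell,2},E_{\ell,3}$ are cosets of one subgroup $H_\ell$ of $\IZ^3$.

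\emph{Step 3: partitions.} Fix $z$, and let $\varphi(x)$ be the number of $\ell\in B_0$ with $x\in E_{\ell,z}$, minus one. Then $\varphi$ vanishes on $\Pi$. It is annihilated by $\prod_{\ell\in B_0}(\theta_\omega^{m_{\ell,\omega}}-1)$, where $\theta_\omega$ is the shift by $\vect e_\omega$. So along every line parallel to an axis, $\varphi$ satisfies a linear recurrence of order at most $kr$ whose first and last coefficients are $\pm1$. Applying this in the three directions in turn, we get $\varphi=0$. Thus the sets $E_{\ell,z}$, $\ell\in B_0$, partition $\IZ^3$.

\emph{Step 4: a common period.} For $\omega\in[3]$, put $\ell_\omega:=G_\omega(t\vect e_\omega)$. By Lemma~\ref{lem:return}(ii), if $j\geq r$, then $G_\omega(j\vect e_\omega)=G_\omega(j'\vect e_\omega)$ for some $j'<j$. So $G_\omega(j_\omega\vect e_\omega)=\ell_\omega$ for some $j_\omega<r$.

Let $K_0:=\IZ^3$. For $\omega=1,2,3$ in turn, let $B_\omega$ be the set of labels $\ell\in B_0$ such that $E_{\ell,\omega}$ meets the coset $j_\omega\vect e_\omega+K_{\omega-1}$, and put
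\[
K_\omega:=K_{\omega-1}\cap\bigcap_{\ell\in B_\omega}H_\ell.
\]
That coset is partitioned into $|B_\omega|$ cosets, one of each group $K_{\omega-1}\cap H_\ell$ with $\ell\in B_\omega$. By Theorem~\ref{thm:Korec}, $[K_{\omega-1}:K_\omega]\leq2^{|B_\omega|-1}$.

If $B_\omega$ shares a label $\ell$ with some $B_{\omega'}$, $1\leq\omega'<\omega$, then $K_{\omega-1}\subseteq H_\ell$. In this case $E_{\ell,\omega}$ contains the whole coset, and $B_\omega=\{\ell\}$. Therefore those of $B_1,B_2,B_3$ that have more than one element are pairwise disjoint, and $\sum_{\omega=1}^3(|B_\omega|-1)\leq k-1$. It follows that $p:=[\IZ^3:K_3]\leq r$.

Since $\ell_\omega\in B_\omega$, we have $p\vect e_\omega\in K_3\subseteq H_{\ell_\omega}$. So $(j_\omega+p)\vect e_\omega$ lies in $\Pi\cap E_{\ell_\omega,\omega}$. Now (T) gives $G_\omega((t-p)\vect e_\omega)=\ell_\omega$, as required. The case $\omega=0$ is trivial.
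\end{proof}

\begin{proposition}\label{prop:reduction}
Let $R$ and $S$ be weak analogies on $A$ and $B$, where $|B|=k\geq2$. Then $\AP(R,S)$ is $h$-determined for every $h\geq N_k$.
\end{proposition}

\begin{proof}
The class is closed under taking $\clI$-minors, and adding inessential arguments does not affect membership. So it suffices to show that a function violating $(R,S')$ has a violating $\clI$-minor of arity at most $N_k$. Let $f$ be a violating $\clI$-minor of least arity $n$, and suppose that $n>N_k$. By minimality,
\begin{equation}\label{eq:critical}
fE\in S'\quad\text{for every $E\prec R$ that has a constant column.}
\end{equation}
In particular, \eqref{eq:rect} holds whenever its four points agree in some coordinate.

We first show that $f$ is rectangular. Assume the hypothesis of \eqref{eq:rect}. Since $n>2r$ and \eqref{eq:rect} is symmetric in $X$ and its complement, we may assume $|X|>r$. Pick $i\in X$. Fixing the $i$-th argument at $u_i$ gives a rectangular function. By Lemma~\ref{lem:return}(ii), there is a nonempty $Y\subseteq X\setminus\{i\}$ such that $f(u'',w)=\ell$, where $u''$ agrees with $u'$ on $Y$ and with $u$ elsewhere. As $u$ and $u''$ agree at $i$, we get $f(u'',w')=\ell$. As $u''$ and $u'$ agree on $Y$, we then get $f(u',w')=\ell$.

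Now let $D\prec R$ satisfy $fD\notin S'$, and denote its entries by $d_{\omega i}$ for $\omega\in\Omega$ and $i\in[n]$. The function
\[
F\colon\Omega^n\to B,\qquad F(y_1,\dots,y_n):=f(d_{y_11},\dots,d_{y_nn}),
\]
is rectangular. For $s=4k^2$ and $t=3kr$ we have
\[
2skr+2s^2t=(8k^3+96k^5)r\leq N_k,
\]
so Lemma~\ref{lem:sym} provides sets $X_1,\dots,X_t$ for $F$. Let $g(y_1,\dots,y_t,z)$ be the value of $F$ at the point equal to $y_i$ on $X_i$ and to $z$ elsewhere. Then $g$ satisfies the hypotheses of Lemma~\ref{lem:period}. Let $p$ be as in that lemma, and replace the $i$-th column of $D$ by the constant column with entry $d_{0i}$ for each $i\in X_1\cup\dots\cup X_p$. This does not change $fD$, which contradicts \eqref{eq:critical}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $A$ be an arbitrary nonempty set, let $|B|=k\geq2$ be finite, and let $h\geq50k^52^k$. Let $\cQ$ be any set of analogical constraints from $A$ to $B$.
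\begin{enumerate}[label={\upshape(\roman*)}]
\item A class $\cC\subseteq\cF_{AB}$ is definable in $\cQ$ if and only if it is $h$-determined and $\cQ$-closed in arity $h$.
\item A subset of $\cQ$ is definable by a set of functions if and only if it is definable by a set of $h$-ary functions.
\end{enumerate}
In particular, both statements hold for the analogical $(C_1,C_2)$-constraints of \cite{CL}, for all clones $C_1$ on $A$ and $C_2$ on $B$.
\end{theorem}

\begin{proof}
(i) Let $\cC=\Pol\cQ_0$ with $\cQ_0\subseteq\cQ$. By Proposition~\ref{prop:reduction}, $\cC$ is an intersection of $h$-determined classes. It is $\cQ$-closed in arity $h$ because $\cQ_0\subseteq\cQ\cap\Inv\cC^{(h)}$. Conversely, if $\cC$ has both properties, then $\cC$ and $\Pol(\cQ\cap\Inv\cC^{(h)})$ are $h$-determined classes with the same $h$-ary part. Hence they are equal.

(ii) By Proposition~\ref{prop:reduction}, a set of functions preserves the same members of $\cQ$ as the set of their $h$-ary $\clI$-minors.
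\end{proof}

\section{Explicit description of the closed sets}\label{sec:explicit}

Closedness in arity $h$ still refers to the constraints. We now remove this reference for the two axiomatic families. In this section $A$ and $B$ are arbitrary nonempty sets unless stated otherwise. Fix either system of postulates and a clone $C_1$ on $A$, and let
\[
\cQ:=\{(R,S')\mid R,S\text{ are models on }A,B,\text{ and $R$ is invariant under }C_1\}.
\]
Taking the clone of projections for $C_1$ gives all pairs of models.

For a $4\times n$ matrix $D$ over $A$, let $\gen D$ be the relation generated by $M_A$ and the columns of $D$ under $\Gamma$ and $C_1$. Call $D$ \emph{$\cC$-admissible} if neither $\gen D$ nor $\cC\gen D$ contains a forbidden tuple. Put
\[
M_B^+:=M_B\cup\{(a,b,c,d)\in B^4\mid(a,b,c,e)\text{ is forbidden for all }e\neq d\}.
\]
Then $M_B^+\subseteq S'$ for every model $S$, and $M_B^+=M_B$ when $|B|\geq4$. We say that an $n$-ary function $f$ is \emph{interpolated by} $\cC$ if
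\[
fD\in\cC\gen D\cup M_B^+\qquad\text{for every $\cC$-admissible $4\times n$ matrix }D.
\]

\begin{lemma}\label{lem:sep}
Let $S_0$ be a model on $B$, and let $\tau\in B^4\setminus(S_0\cup M_B^+)$. There is a model $S\supseteq S_0$ with $\tau\notin S'$.
\end{lemma}

\begin{proof}
Write $\tau=(a,b,c,d)$. If some $(a,b,c,x)$ lies in $S_0$, take $S:=S_0$. Otherwise $a\notin\{b,c\}$. Choose $e\neq d$ such that $(a,b,c,e)$ is not forbidden, and add all its $\Gamma$-images to $S_0$. This gives a model $S$. The group $\Gamma$ preserves the partition of the positions into $\{1,4\}$ and $\{2,3\}$, so an added tuple that begins with $a$ ends with $e$. Thus $\tau\notin S$, and $\tau\notin S'$ because $(a,b,c,e)\in S$.
\end{proof}

\begin{theorem}\label{thm:explicit}
Let $A$ and $B$ be arbitrary nonempty sets, and let $\cQ$ be given as above by Anti\'c's or Lepage's postulates and a clone $C_1$. For every $\cC\subseteq\cF_{AB}$, the class $\Pol(\cQ\cap\Inv\cC)$ consists of the functions interpolated by $\cC$. Hence $\cC$ is definable in $\cQ$ if and only if it contains every function that it interpolates.
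\end{theorem}

\begin{proof}
Suppose that $f$ is interpolated by $\cC$. Let $(R,S')\in\cQ\cap\Inv\cC$ and $D\prec R$. Then $\gen D\subseteq R$, so $\gen D$ has no forbidden tuple and $\cC\gen D\subseteq S'$. Every forbidden tuple has a $\Gamma$-image of the form $(a,a,c,d)$, and this image lies outside $S'$ because $(a,a,c,c)\in S$. As $\cC\gen D$ is $\Gamma$-invariant, it has no forbidden tuple either. So $D$ is $\cC$-admissible, and $fD\in\cC\gen D\cup M_B^+\subseteq S'$.

Conversely, suppose that $D$ is $\cC$-admissible and $fD\notin\cC\gen D\cup M_B^+$. Then $\gen D$ and $S_0:=\cC\gen D\cup M_B$ are models. Lemma~\ref{lem:sep} gives a model $S\supseteq S_0$ with $fD\notin S'$. The constraint $(\gen D,S')$ belongs to $\cQ\cap\Inv\cC$, and $f$ violates it.
\end{proof}

Under Lepage's postulates, the arity bound becomes linear.

\begin{proposition}\label{prop:Lepage}
If $R$ and $S$ are models of Lepage's postulates and $|B|=k\geq2$ is finite, then $\AP(R,S)$ is $2k$-determined.
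\end{proposition}

\begin{proof}
As in Proposition~\ref{prop:reduction}, suppose that $f$ violates $(R,S')$, has arity $n>2k$, and satisfies \eqref{eq:critical}. If $E\prec R$ has a constant column and the first two entries of $fE$ are equal, then so are the last two.

Choose $D\prec R$ with rows $a,b,c,d$ and $fD\notin S'$ so that $|P_1|+|P_2|$ is least, where $P_1:=\{i\mid a_i\neq b_i\}$ and $P_2:=\{i\mid a_i\neq c_i\}$. No column is constant, so $P_1\cup P_2=[n]$. Both $R$ and $S'$ are invariant under interchanging the two middle entries, so we may assume $|P_1|\geq k$.

Change $a$ into $b$ at $k$ coordinates of $P_1$, one at a time. Two of the resulting $k+1$ points have the same label. So there are a nonempty $X\subseteq P_1$ with $|X|\leq k$ and a $w$ such that $f(a|_X,w)=f(b|_X,w)$. Since $n\geq|X|+2$, the first paragraph shows that this equality persists when one coordinate of $w$ is changed. Hence it holds for all $w$. The matrix with rows $(a|_X,w),\dots,(d|_X,w)$ then gives $f(c|_X,w)=f(d|_X,w)$ for all $w$. Replacing the $i$-th column of $D$ by $(a_i,a_i,c_i,c_i)$ for all $i\in X$ therefore keeps $fD$ and $P_2$ and makes $P_1$ smaller, a contradiction.
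\end{proof}

\begin{corollary}
Let $|B|=k\geq2$ be finite. Put $h:=50k^52^k$ for Anti\'c's postulates and $h:=2k$ for Lepage's. A class $\cC$ is definable in $\cQ$ if and only if it is $h$-determined and contains every $h$-ary function interpolated by $\cC^{(h)}$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:explicit}, the last condition says that $\cC$ is $\cQ$-closed in arity $h$. Now apply Theorem~\ref{thm:main}(i). Its proof works for $h=2k$ under Lepage's postulates, by Proposition~\ref{prop:Lepage}.
\end{proof}

\section{Lower bounds for the arity}\label{sec:lower}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Family of analogies & Lower bound & Upper bound\\
\midrule
Weak analogies & $2^{k-1}$ & $50k^52^k$\\
Models of Anti\'c's postulates & $2^{k-1}$ & $50k^52^k$\\
Algebraic analogies & $2^k/(16k)$ for large $k$ & $50k^52^k$\\
Models of Lepage's postulates & $k$ & $2k$\\
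\bottomrule
\end{tabular}
\medskip
\caption{Bounds for the least $h$ such that $\AP(R,S)$ is $h$-determined for all $R$ and $S$ in the family, where $A$ is arbitrary and $|B|=k\geq2$.}
\label{table:summary}
\end{table}

We now prove the lower bounds in Table~\ref{table:summary}. Let $n\geq2$ and $A:=\{0,1,\dots,n\}$, and define the \emph{weight} of $x\in A^n$ by $w(x):=|\{i\mid x_i=i\}|$. We use two observations.
\begin{itemize}
\item The row weights of a matrix $D\prec M_A$ satisfy $w_1+w_4=w_2+w_3$. The weights $(0,j,n-j,n)$ and $(j,n,0,n-j)$ occur for every $0\leq j\leq n$.
\item An $\clI$-minor of arity less than $n$ substitutes a constant for some argument or identifies two arguments. So the points of $A^n$ that it reaches have their weights all in $\{0,\dots,n-1\}$ or all in $\{1,\dots,n\}$.
\end{itemize}

\begin{example}
For constraints that are not analogical there is no bound in terms of $k$. Let $B=\{0,1\}$, and let $f(x)=1$ exactly when $w(x)\in\{0,n\}$. Then $f$ violates $(M_A,B^4\setminus\{(1,0,0,1)\})$, but its $\clI$-minors of smaller arity do not.
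\end{example}

\begin{example}
Let $n=k$ and $B=\{0,\dots,k-1\}$. Put $f(x):=w(x)$ if $w(x)<k$, and $f(x):=1$ otherwise. The weights $(1,k,0,k-1)$ show that $f\notin\AP(M_A,M_B)$. On the weights $0,\dots,k-1$ equality of labels is equality of weights, and on $1,\dots,k$ it is congruence modulo $k-1$. So all $\clI$-minors of smaller arity lie in $\AP(M_A,M_B)$. This gives the lower bound for Lepage's postulates.
\end{example}

The exponential bounds come from the classical partition of the integers by the $2$-adic valuation $\nu$. Let $m\geq1$ and $L:=\{0,\dots,m\}$, and let $P_m\subseteq L^4$ consist of the tuples whose least entry occurs an even number of times.

\begin{lemma}\label{lem:val}
Let $n=2^m$, and let $S$ be a weak analogy on a set $B\supseteq L$ with $P_m\subseteq S$. Then $\AP(M_A,S)$ is not $h$-determined for any $h<2^m$.
\end{lemma}

\begin{proof}
Put $f(x):=\nu(w(x))$ if $w(x)>0$, and $f(x):=m-1$ otherwise. The weights $(0,n/2,n/2,n)$ give the labels $(m-1,m-1,m-1,m)$, so $f\notin\AP(M_A,S)$.

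If $w_1+w_4=w_2+w_3$, then the least of the four valuations occurs an even number of times, where $\nu(0)=\infty$. This remains true when the valuations are truncated at $m-1$. The label is $\nu(w)$ on the weights $1,\dots,n$, and it is $\min(\nu(w),m-1)$ on the weights $0,\dots,n-1$. Hence every $\clI$-minor $g$ of $f$ of smaller arity satisfies $gM_A\subseteq P_m\subseteq S$.
\end{proof}

The relation $P_{k-1}$ is itself a model of Anti\'c's postulates on $k$ labels, which gives the first two rows of Table~\ref{table:summary}. For algebraic analogies we need a few more labels.

\begin{theorem}\label{thm:lower}
For every sufficiently large $k$, there are algebraic analogies $R$ on a finite set and $S$ on a $k$-element set such that $\AP(R,S)$ is not $h$-determined for any $h\leq2^k/(16k)$. Consequently, the least $h$ for which Theorem~\ref{thm:main}(i) holds for the Galois connections of \cite{CL}, uniformly in $A$, $C_1$ and $C_2$, is $2^{k+O(\log k)}$.
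\end{theorem}

\begin{proof}
Put $z:=\lceil\log_2k\rceil$ and $m:=k-3-z$, so that $2^m>2^k/(16k)$. Let $B$ be the disjoint union of $L$, $\{e_1,e_2\}$ and a $z$-element set $Z$. By Fact~\ref{fact:alg} and Lemma~\ref{lem:val}, it suffices to construct an algebra on $B$ whose analogy contains $P_m$.

\emph{Step 1: the algebra.} Partition $L^2$ into \emph{cells}, namely the nonempty sets among
\[
\{(a,a)\},\qquad\{(a,c)\mid a<c\leq m\},\qquad\{(c,a)\mid a<c\leq m\}\qquad(a\in L).
\]
An \emph{index} is a pair $j=(\rho,e)$, where $\rho$ is a union of one or two cells and $e\in\{e_1,e_2\}$. Put
\[
\rho_j:=\rho\cup(L\times\{e\})\cup(\{e\}\times L).
\]
For each index $j$ the algebra has two $z$-ary operations $s_j$ and $t_j$. For each tuple $\pi$ that lists $Z$ without repetition, choose $(s_j(\pi),t_j(\pi))\in\rho_j$ uniformly at random, with all choices independent. On all other tuples, both operations take the value $e$. For large $k$, some outcome has the following properties.
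\begin{enumerate}[label={\upshape(\alph*)}]
\item For each $j$, every pair in $\rho_j$ equals $(s_j(\pi),t_j(\pi))$ for some listing $\pi$.
\item Let $p\in\{s_j,t_j\}$ and $q\in\{s_{j'},t_{j'}\}$, and let $\sigma$ be a permutation of $[z]$. Unless $j=j'$ and $\sigma$ is the identity, every pair in $L^2$ equals $(p(\pi),q(\pi\circ\sigma))$ for some listing $\pi$.
\end{enumerate}
Indeed, in (b) the two values come from different random choices, so a given $\pi$ produces a given pair with probability at least $k^{-4}$. Each $\pi$ shares a random choice with at most two others, so at least $z!/3$ of these trials are independent. Each individual requirement in (a) or (b) thus fails with probability at most $\exp(-z!/(3k^4))$. There are $O(k^2)$ indices and $O(k^6z!)$ requirements. Since $z!$ grows faster than every power of $k$, the total failure probability tends to zero.

\emph{Step 2: two pairs in the same cell have the same justifications.} We show that the set $\Sigma$ of pairs in $L^2$ justified by a given pair of terms is a union of cells. No operation takes a value in $Z$. So a term that can take a value in $L$ is either a variable or an operation applied to $z$ distinct variables, and we only need to consider such terms.

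For two variables, $\Sigma$ is the diagonal or $L^2$. For a variable and an operation term, $\Sigma$ is empty if the variable occurs in the term, and otherwise it is $L^2$ by (a). It remains to consider $p(\vect x)$ and $q(\vect y)$.

Suppose that $\vect x$ and $\vect y$ differ in at most one position. An assignment that gives both terms values in $L$ sends $\vect x$ and $\vect y$ to the same listing of $Z$. By (a) and (b), $\Sigma$ is then $L^2$, the diagonal, a union $\rho$ of cells, or the converse of such a union. Suppose instead that they differ in at least two positions. Then a common variable occupies different positions, or at least two variables of $\vect y$ do not occur in $\vect x$. In both cases we can identify the variables occurring only in $\vect y$ with those occurring only in $\vect x$ so that $\vect y$ becomes $\vect x\circ\sigma$ for a nonidentity permutation $\sigma$. Hence $\Sigma=L^2$ by (b).

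\emph{Step 3: every tuple of $P_m$ is maximal.} Let $(a,b,c,d)\in P_m$ have least entry $\mu$. If $a=c=\mu$ or $b=d=\mu$, then $(a,b)$ and $(c,d)$ lie in the same cell. Otherwise exactly one of $a$ and $c$ equals $\mu$. If $a=\mu$, all pairs in the cell of $(a,b)$ begin with $\mu$. If $c=\mu$, they all begin with an element larger than $\mu$. Let $\rho$ be the union of the cells of $(a,b)$ and $(c,d)$. In every case, the pairs of $\rho$ that begin with $c$ lie in the cell of $(c,d)$.

Suppose that $J(a,b,c,d)\subseteq J(a,b,c,d')$ with $d'\in B$. By (a), the pair $(s_j(\vect x),t_j(\vect x))$ lies in $J(a,b,c,d)$ for both $j=(\rho,e_1)$ and $j=(\rho,e_2)$. Since $c\in L$, we get
\[
(c,d')\in\rho_{(\rho,e_1)}\cap\rho_{(\rho,e_2)}=\rho.
\]
So $(c,d')$ lies in the cell of $(c,d)$, and $J(a,b,c,d')=J(a,b,c,d)$ by Step~2.

As $P_m$ is invariant under all permutations of the entries, it is contained in the analogy of the algebra. The last assertion of the theorem follows from Theorem~\ref{thm:main}.
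\end{proof}

Under Anti\'c's postulates, the dual statement also requires exponential arity.

\begin{proposition}\label{prop:dual}
Let $|B|=k\geq6$ be finite. There is a finite set $A$ such that Theorem~\ref{thm:main}(ii) fails for all $h<2^{\lfloor k/2\rfloor-2}$ when $\cQ$ is given by all pairs of models of Anti\'c's postulates.
\end{proposition}

\begin{proof}
Let $m:=\lfloor k/2\rfloor-2$, $n:=2^m$ and $A:=[n]\times\{0,1\}^2$. Put $\varphi_i(j,u):=u$ if $j=i$, and $\varphi_i(j,u):=(0,0)$ otherwise. Partition $\{0,\dots,n\}^2$ into its four corners and the $2m$ sets
\[
\{y\mid\nu(y_1)=a\},\qquad\{y\mid y_1\in\{0,n\},\ \nu(y_2)=a\}\qquad(0\leq a<m).
\]
Each part is the intersection of the square with a coset of a subgroup of $\IZ^2$. Give the parts distinct labels, and let $f(x)$ be the label of $\sum_{i=1}^n\varphi_i(x_i)$.

Let $O_i$ be the $\Gamma$-orbit of $((i,00),(i,10),(i,01),(i,11))$. The relations $R:=M_A\cup O_1\cup\dots\cup O_n$ and $R_i:=R\setminus O_i$ are models. The sums attached to the rows of a matrix $D\prec R$ form a parallelogram, so $fR$ has no forbidden tuple. Hence $S_0:=M_B\cup\bigcup_ifR_i$ is a model.

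The tuple $\tau$ of labels of $(0,0),(n,0),(0,n),(n,n)$ lies in $fR$. It does not lie in $S_0$, since it can only be produced when the $i$-th column lies in $O_i$ for every $i$. Lemma~\ref{lem:sep} gives a model $S\supseteq S_0$ with $\tau\notin S'$. Thus $\cQ\cap\Inv\{f\}$ contains every $(R_i,S')$ but not $(R,S')$. However, a function of arity less than $n$ that preserves every $(R_i,S')$ also preserves $(R,S')$, because fewer than $n$ columns miss some $O_i$.
\end{proof}

\section{Conclusion and perspectives}

For $k$ labels, the Galois theory of analogical classifiers reduces to functions of a single arity that depends on $k$ alone. For the analogies of \cite{CL}, the optimal arity in the resulting characterization of closed classes is $2^{k+O(\log k)}$, whereas Lepage's postulates bring it down to $\Theta(k)$. For both systems of postulates, the closure operator on functions is given by an explicit interpolation condition over arbitrary sets.

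Several questions remain open. We do not know whether the polynomial factor in the upper bound can be removed. On the dual side, Theorem~\ref{thm:main} and Proposition~\ref{prop:dual} leave the exponential rate under Anti\'c's postulates between $\sqrt2$ and $2$. Finally, Theorem~\ref{thm:explicit} does not cover the family of algebraic analogies, nor invariance under a nontrivial clone on the labels. In those cases Theorem~\ref{thm:main} bounds the arity for finite $B$, but the condition in that arity still refers to the constraints.

\end{document}
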